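# A One-Potential Proof of the Detector-Coupled Surrogate Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) bounds the dynamic regret of projected gradient descent when a change-point detector resets its step size. The bound is square-root in the number of regimes and false alarms, and linear in detection delay. Its proof cuts the horizon into random runs, applies the regret theorem for online gradient descent to each, and recombines them with the Cauchy–Schwarz and Jensen inequalities. We replace all of these steps by one telescoping inequality. A nonnegative potential charges a fixed price for each step, each reset and each step of delay, so the theorem follows by linearity of expectation. No regret theorem is imported, and the same proof covers detectors that miss switches.

## 1 Introduction

A policy deployed in a changing environment must react quickly after a shift and settle down between shifts. AdaptiveCMDP (Anonymous, 2027), which we call the *source paper*, does this by training a bounded adapter with a decaying step size and resetting the decay whenever a detector fires. Its main result (Theorem 2 there) bounds the expected surrogate regret by

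$$B_{\mathrm{ssl}}(T)=DG\Big[2\sqrt{T(R+1+TP_{\mathrm{FA}})}+RD_d\Big].$$

Here $T$ is the horizon, $R$ the number of switches, $D$ the diameter of the adapter set, $G$ the gradient bound, $D_d$ the expected delay and $P_{\mathrm{FA}}$ the false-alarm rate.

The existing proof works run by run, because the price of a step depends on how long ago the clock was reset. A run of length $L$ costs order $\sqrt L$, and both the lengths and the number of runs are random. Can every step be given the same price instead?

It can, by two devices. (1) We add a perfect square in the clock variable to the usual distance potential. Its increment cancels the clock-dependent price exactly. (2) We measure distance to the minimizer that was current *at the last reset*. This point changes only when the distance has weight zero, so switches never disturb the potential. The resulting bound is linear in the detector's errors on every sample path.

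## 2 Related work

**Online gradient descent and potentials.** The one-step projection inequality used below is the standard one (Zinkevich, 2003). Hazan (2016, Theorem 3.1) derives from it the $\frac32DG\sqrt T$ bound that the source paper invokes. Potential arguments come from amortized analysis (Tarjan, 1985). Bansal & Gupta (2019) present them for gradient methods, including the squared distance weighted by the inverse step size, which is the first term of our potential. Our second term is a multiple of the slack in the familiar inequality $2\sqrt n\le n/\lambda+\lambda$. The contribution here is to carry that slack inside the potential and to pair it with a lagged comparator.

**Restarts and detection.** Besbes et al. (2015) analyze scheduled restarts, and Pasteris et al. (2024) obtain optimal switching regret by aggregating restarted learners. Gerogiannis et al. (2026) study detector-driven restarts in reinforcement learning under a separation condition. Gafni et al. (2026) allow missed detections in mean tracking. These results concern other algorithms. The only earlier proof of the present bound that we know is the source paper's, and Table 1 compares it with ours.

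Table 1: What each proof uses.

| Task | Source paper | This paper |
|---|---|---|
| Descent estimate | Hazan's theorem on each run | one gradient step |
| Switches and resets | delete windows, partition the rest | two indicators |
| Summation | within runs, then Cauchy–Schwarz across them | one telescoping sum |
| Random alarm count | Jensen's inequality | linearity |
| Every switch detected | assumed | not needed |

## 3 Setting and detector-coupled framework

Let $\mathcal B$ be a closed convex subset of Euclidean space with diameter $D>0$. Fix switch times $1=\tau_0\le\tau_1<\dots<\tau_R<\tau_{R+1}=T+1$. Regime $i$ occupies the steps in $[\tau_i,\tau_{i+1})$. It has a loss $\ell_i$ with a minimizer $\Delta\theta_i^\star\in\mathcal B$. In the source paper $\ell_i$ is an expected negative log likelihood, but that form plays no role in the proof.

Write $x_t$ for the adapter $\Delta\theta_t$. For $t$ in regime $i$, put $f_t=\ell_i$ and $u_t=\Delta\theta_i^\star$. The surrogate regret is

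$$\mathrm{Reg}_{\mathrm{ssl}}(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

**Update.** The clock is $n_t=1$ if $t=1$ or the detector fires at $t$, and $n_t=n_{t-1}+1$ otherwise. From any $x_1\in\mathcal B$,

$$x_{t+1}=\Pi_{\mathcal B}\Big[x_t-\frac{D}{G\sqrt{n_t}}\,g_t\Big].$$

We use one standard fact about Euclidean projection: $\|\Pi_{\mathcal B}[y]-v\|\le\|y-v\|$ for all $y$ and all $v\in\mathcal B$.

**Assumption 1 (Surrogate convexity).** *Each $\ell_i$ is convex on $\mathcal B$, and $\|g_t\|\le G$. For the filtration $(\mathcal F_t)$ of the history, $x_t$ is $\mathcal F_{t-1}$-measurable, $g_t$ is $\mathcal F_t$-measurable, and $\bar g_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f_t(x_t)$.*

**Detector errors.** For $i\ge1$, the first firing in regime $i$ is *matched*, and the delay $d_i$ is the number of steps of that regime before it. If the regime has no firing, $d_i$ is its whole length. Let $F$ count the unmatched, or *false*, firings.

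The *separation event* $S$ is that every regime $i\ge1$ contains a firing. On $S$, these definitions agree with the source paper's. Throughout, $m=R+1+TP_{\mathrm{FA}}$.

## 4 Main results

**Theorem 2 (Detector-coupled surrogate regret).** *Under Assumption 1, if $\mathbb E[d_i]\le D_d$ for $1\le i\le R$ and $\mathbb E[F]\le TP_{\mathrm{FA}}$, then*

$$\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)]\le DG\Big[\tfrac32\sqrt{T(R+1+TP_{\mathrm{FA}})}+RD_d\Big]\le B_{\mathrm{ssl}}(T).\tag{1}$$

This contains the source theorem, whose standing assumption (A6) additionally guarantees $S$. We claim no novelty for the constant $\frac32$, which the source paper chooses to round up to $2$.

**Remark 3 (Conditioning on separation).** The source statement also describes its bound as conditional on $S$. If its hypotheses and conclusion are all read under $\mathbb P(\cdot\mid S)$, it is Theorem 2 applied to that measure. One could instead condition the conclusion while assuming unbiased gradients only under $\mathbb P$, a reading the source proof does not address. The appendix shows that the bound then holds whenever $\mathbb P(S)\ge2/3$, and can fail when $S$ is rare.

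## 5 Proof

**Theorem 2.** Divide points by $D$, gradients by $G$ and losses by $DG$, so that $D=G=1$. Put $\lambda=\sqrt{T/m}$ and

$$\Phi(n,z)=\sqrt n\,\|z\|^2+\frac{3}{2\lambda}\big(\sqrt n-\lambda\big)^2\ \ge 0 .$$

Let $v_t=u_{t-n_t+1}$ be the minimizer that was current when the clock last read $1$. Set $\Phi_t=\Phi(n_t,x_{t+1}-v_t)$ and $\Phi_0=0$.

Fix $t$ and write $a=\sqrt{n_t-1}$ and $b=\sqrt{n_t}$. The projection fact, followed by $\|x_t-v_t\|\le1$ and $1/b\le 2/(a+b)=2(b-a)$, gives

$$2\langle g_t,x_t-v_t\rangle+b\|x_{t+1}-v_t\|^2\ \le\ b\|x_t-v_t\|^2+\frac1b\ \le\ a\|x_t-v_t\|^2+3(b-a).$$

Add $\frac3{2\lambda}$ times the identity $(b-\lambda)^2=(a-\lambda)^2+1-2\lambda(b-a)$. The terms in $b-a$ cancel:

$$2\langle g_t,x_t-v_t\rangle+\Phi_t\ \le\ \Phi(n_t-1,\,x_t-v_t)+\frac3{2\lambda}.$$

The first term on the right equals $\Phi_{t-1}$ if $n_t>1$, and equals $3\lambda/2$ if $n_t=1$. Since $\Phi_{t-1}\ge0$ and $\langle g_t,v_t-u_t\rangle\le\mathbf 1\{v_t\ne u_t\}$, every step satisfies

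$$\boxed{\;2\langle g_t,x_t-u_t\rangle+\Phi_t-\Phi_{t-1}\ \le\ \frac3{2\lambda}+\frac{3\lambda}2\,\mathbf 1\{n_t=1\}+2\cdot\mathbf 1\{v_t\ne u_t\}.\;}\tag{2}$$

The clock reads $1$ at most $R+1+F$ times. We can have $v_t\ne u_t$ only in a regime $i\ge1$ before its first firing, hence at most $\sum_i d_i$ times. Summing (2) and dropping $\Phi_T\ge0$ yields

$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\ \le\ \frac34\Big(\frac T\lambda+\lambda(R+1+F)\Big)+\sum_{i=1}^R d_i.\tag{3}$$

Now take expectations. By Assumption 1,

$$\mathbb E\langle g_t,x_t-u_t\rangle=\mathbb E\langle\bar g_t,x_t-u_t\rangle\ge\mathbb E[f_t(x_t)-f_t(u_t)].$$

The right side of (3) has mean at most $\frac34(T/\lambda+\lambda m)+RD_d=\frac32\sqrt{Tm}+RD_d$. Restoring the factor $DG$ proves (1). $\square$

## 6 Discussion

Inequality (2) explains the form of the bound. In units of $DG$, a step costs $3/(4\lambda)$, a reset costs $3\lambda/4$, and a step of delay costs $1$. The square root comes from balancing the first two prices. The parameter $\lambda$ appears only in the analysis, so the algorithm need not know $T$, $R$ or $P_{\mathrm{FA}}$.

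Because (3) holds for every firing pattern and sums over all steps, no expectation is taken over a random set of times. The proof therefore needs neither separation nor the source paper's hypothesis that the step-$t$ firing is decided before the step-$t$ sample is seen.

**Limitations.** Like the source theorem, the result concerns convex losses, an adapter-independent target stream and the projected update of §3. It says nothing about LoRA/AdamW training or constraint violation. We do not revisit the source paper's value transfer or lower bounds.

## Appendix: Scope of the conditional statement

Conditioning on $S$ can bias the gradients, because the detector and the learner see the same data. This appendix treats the second reading in Remark 3. Theorem 2 does not depend on it.

**Proposition 4 (Price of conditioning).** *Let Assumption 1 hold under $\mathbb P$, and let $p=\mathbb P(S)>0$. Suppose $\mathbb E[d_i\mid S]\le D_d$ for all $i$ and $\mathbb E[F\mid S]\le TP_{\mathrm{FA}}$. Then*

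$$\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)\mid S]\le DG\Big[\tfrac32\sqrt{Tm}+RD_d+\sqrt{T(1-p)/p}\Big].\tag{4}$$

*Consequently $\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)\mathbf 1_S]\le B_{\mathrm{ssl}}(T)$ for every $p$, and $\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)\mid S]\le B_{\mathrm{ssl}}(T)$ if $p\ge2/3$. The last inequality can fail for small $p$.*

*Proof.* Take $D=G=1$ and let $N=\sum_t\langle\bar g_t-g_t,x_t-u_t\rangle$. By convexity, the regret is at most $N$ plus the right side of (3). The summands of $N$ are martingale differences. Each has variance at most $1$, since $|\langle g_t,x_t-u_t\rangle|\le1$. Thus $\mathbb E[N]=0$ and $\mathbb E[N^2]\le T$, and Cauchy–Schwarz gives

$$\mathbb E[N\mathbf 1_S]=\mathbb E[N(\mathbf 1_S-p)]\le\sqrt{Tp(1-p)}.$$

Dividing by $p$ and adding the conditional mean of the right side of (3) proves (4).

For the first consequence, multiply (4) by $p$ and use $p(1-p)\le1/4\le m/4$. For the second, $R=0$ forces $p=1$, while $R\ge1$ and $p\ge2/3$ give $(1-p)/p\le1/2\le m/4$.

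For the failure, let $\mathcal B=[-\frac12,\frac12]$, $x_1=0$, $R=1$ and $\tau_1=T=800$. Draw targets $Y_t$ independently and uniformly from $\{\pm\frac12\}$ for $t<T$, and set $Y_T=-\frac12$. Use the negative log likelihood of the Gaussian model $\mathcal N(x,1)$. Then $g_t=x_t-Y_t$, Assumption 1 holds with $D=G=1$, and $\ell_0(x)=x^2/2+\text{const}$.

Let the detector fire only at time $T$, and only if all earlier targets equal $\frac12$. This rule is predictable, and $F=0$ and $d_1\le1$ on every path. So we may take $P_{\mathrm{FA}}=0$ and $D_d=1$, which gives $B_{\mathrm{ssl}}(T)=81$. On $S$, however, $x_t=\frac12$ for all $2\le t\le T$, so the regret is at least $798/8>81$. $\square$
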